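# A Short Proof and a Correction of the Sample Complexity Theorem for Probabilistic Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the theorem of Cheng, Mori, Qiu, Ching and Akutsu that $O(\log n)$ uniformly random samples identify, with high probability, a probabilistic Boolean network having $n$ nodes and two equiprobable functions of bounded degree per node. The theorem concerns two classes. For admissible AND/OR pairs of degree $K$, we prove it in full by a two-case argument, which also lowers the exponential factor in the bound from $2^{4K+1}$ to $2^{K+3}$. For complementary canalyzing pairs, we show that it is false as stated, and we prove its conclusion for every network in the class that can be identified from any sample set at all. A short restriction argument shows that the possible outputs determine such a pair, apart from one explicit exchange of two literals.

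**Index Terms**—probabilistic Boolean networks, exact identification, canalyzing functions, sample complexity

## 1 INTRODUCTION

A Boolean network (BN) describes a gene regulatory system by giving each gene a binary state and a Boolean update rule [1]. A basic question is how many observed transitions are needed to recover the rules. Akutsu, Miyano and Kuhara showed that $O(\log n)$ random transitions suffice for $n$ nodes of bounded indegree [2].

In a probabilistic Boolean network (PBN), each node chooses its rule at random from a list [3], and the observer does not see the choice. Cheng, Mori, Qiu, Ching and Akutsu studied lists of length two [4]. Their main theorem [4, Theorem 3] states that $O(2^{4K+1}(4K+\alpha)\log n)$ uniform samples identify the network with probability at least $1-n^{-\alpha}$ in two settings. One is admissible AND/OR pairs of degree $K$ under the partial information model (PIM). The other is complementary canalyzing pairs of degree $K$ under the full information model (FIM). Most of the work lies in two identifiability theorems, each proved in five cases with further subcases.

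Later studies treat threshold functions with unit coefficients [5] and samples with frequency information [6]. We know of no shorter proof of the theorem and no earlier correction of it. Our statements about [4] refer to its manuscript version, and of [5] and [6] we have consulted only the abstracts.

In this paper, we replace both case analyses by short arguments. For AND/OR pairs, we compare a candidate pair with one function instead of with a second pair. Duality then leaves two cases. For canalyzing pairs, we observe that if two pairs have the same possible outputs, then their first functions are restrictions of each other, except in one configuration. The final probabilistic step is the covering argument of [2], also used in [4]. No earlier result is assumed.

The exceptional configuration gives a counterexample to the FIM half of the theorem, and we exhibit a second counterexample of a different kind. That half therefore cannot be proved as stated. We prove it for all networks except those that no sample set identifies. The PIM half is proved without any added assumption.

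## 2 PROBABILISTIC BOOLEAN NETWORK

The nodes are $x_1,\dots,x_n$, where $n\ge2$, and all Boolean functions are defined on $\{0,1\}^n$. A *literal* is $x_j$ or $\overline{x_j}$. We write $IN(f)$ for the set of variables on which $f$ depends, and call its size the *degree* of $f$. For a literal $t$, the restriction $f|_{t=0}$ is obtained by fixing the variable of $t$ so that $t$ is false. We write $\log$ for $\log_2$.

Each node carries a *pair* $F=\{f_1,f_2\}$ of different Boolean functions. Put

$$F(a)=\{f_1(a),f_2(a)\},\qquad IN(F)=IN(f_1)\cup IN(f_2).$$

To generate a sample, we draw $a\in\{0,1\}^n$ uniformly. Each node then independently selects one of its two functions, with probability $1/2$ each, and outputs its value at $a$. Different samples are independent. At a given node, a sample is recorded as $(a,b)$, where $b\in F(a)$ is the output.

## 3 TWO MODELS

The models and classes are those of [4]. Fix a node and a set $S$ of samples. A pair $F$ is *consistent* with $S$ if $b\in F(a)$ for every $(a,b)\in S$. It is *strongly consistent* if, in addition, for every $a$ and every $b\in F(a)$ there is a sample $(a',b)\in S$ such that $a'$ agrees with $a$ on $IN(F)$.

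Within a given class of pairs, $S$ *identifies* $F$ under PIM if $F$ is the only consistent pair. It identifies $F$ under FIM if $F$ is the only strongly consistent pair. A PBN is identified when the pairs at all its nodes are.

An *AND/OR function of degree $K$* is an AND or an OR of $K$ literals on distinct variables. A pair of such functions is *admissible* if no literal of one is the negation of a literal of the other. Let $\mathcal A_K$ be the class of admissible pairs.

For $K\ge3$, the class $\mathcal C_K$ of *complementary canalyzing pairs* consists of the pairs

$$F=\{s\vee A,\ t\wedge B\}.$$

Here $s$ and $t$ are literals on different variables, $A$ and $B$ depend on neither of these variables, and $A$ and $B$ have degrees between $2$ and $K-1$. If $B=\overline A$, we call $F$ *exceptional* and call $\{t\vee A,\ s\wedge\overline A\}$ its *twin*.

The next two propositions show why the FIM statement needs correction. They are not used in the proofs of the theorems.

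**Proposition 1.** *Let $K\ge3$. No sample set identifies an exceptional pair within $\mathcal C_K$ under FIM.*

*Proof.* The pair and its twin take the following values.

| | $A=0$ | $A=1$ |
|---|---|---|
| $(s\vee A,\ t\wedge\overline A)$ | $(s,t)$ | $(1,0)$ |
| $(t\vee A,\ s\wedge\overline A)$ | $(t,s)$ | $(1,0)$ |

Since $A$ is not constant, the pairs are different. They have the same input variables and the same possible outputs at every point, so they are strongly consistent with the same sample sets. ∎

For example, take $s=x_1$, $t=x_2$ and $A=x_3\wedge x_4$. This contradicts the FIM assertions of [4, Theorems 2 and 3]. Case 3 in the proof of [4, Theorem 2] assigns opposite values to two variables $x_t$ and $x_p$, which here coincide. The table also shows that twins generate the same distribution of samples, so no other inference method can distinguish them.

**Proposition 2.** *For $K\ge3$ and $n\ge5$, no sample set identifies the non-exceptional pair*

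$$f_1=x_1\vee(x_3\wedge x_5),\qquad f_2=x_2\wedge(x_4\vee x_5)$$

*within $\mathcal C_K$ under FIM.*

*Proof.* Let $F=\{f_1,f_2\}$, and let $G\in\mathcal C_K$ consist of $g_1=x_3\vee(x_1\vee x_2)$ and $g_2=x_4\wedge(x_1\wedge x_2)$. Then

$$g_2\le f_1,f_2\le g_1,\qquad g_1=(f_1\vee f_2)|_{x_5=1},\qquad g_2=(f_1\wedge f_2)|_{x_5=0}.$$

Hence $G(a)$ is the union of the output sets of $F$ over the two values of $x_5$. Since $IN(G)=IN(F)\setminus\{x_5\}$, the pair $G$ is strongly consistent with a sample set whenever $F$ is. ∎

Thus a pair with fewer inputs can be strongly consistent even though its output sets differ from the true ones. The criterion in [4, Proposition 3] overlooks this possibility.

## 4 PARTIAL INFORMATION MODEL

A candidate pair is refuted at any point where both of its functions disagree with one true function. Such points are called witnesses in [4], and the assignments below are of the kind used there. The saving comes from ignoring the other true function.

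**Theorem 1.** *Let $K\ge1$, let $G=\{g_1,g_2\}\in\mathcal A_K$, and let $f\notin G$ be an AND/OR function of degree $K$. One can fix at most $K+2$ variables so that $f(a)\notin G(a)$ for every $a$ with these values.*

*Proof.* Negating all three functions exchanges AND with OR and preserves both the hypothesis and the conclusion. We may therefore assume that $f$ is an AND. If $K=1$, regard all three functions as ANDs. Whenever $g_i$ is an AND, each of $f$ and $g_i$ has a literal that the other lacks, because they are different and both have $K$ literals.

**Case 1: $g_1$ and $g_2$ are ANDs.** Make all literals of $f$ true. In each $g_i$, make false one literal that is not in $f$. The latter two literals are not negations of each other, by admissibility, so these requirements are compatible. They force $f=1$ and $g_1=g_2=0$.

**Case 2: one of them, say $g_2$, is an OR.** Here $K\ge2$. Choose a literal $\ell$ of $f$, taking it outside $g_1$ if $g_1$ is an AND. Make $\ell$ false. In each $g_i$ that is an OR, make true one literal other than $\ell$. If $g_1$ is an AND, make all its literals true. The literals made true differ from $\ell$, and by admissibility no two are negations of each other, so these requirements are compatible. They force $f=0$ and $g_1=g_2=1$.

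In each case at most $K+2$ variables are fixed. ∎

## 5 FULL INFORMATION MODEL

The set $F(a)$ is $\{0\}$, $\{0,1\}$ or $\{1\}$ according as the integer $f_1(a)+f_2(a)$ is $0$, $1$ or $2$. Knowing the output sets is therefore the same as knowing this sum. Wherever the second functions of two pairs both vanish, equal sums force the first functions to agree.

**Theorem 2.** *Let $K\ge3$ and $F,G\in\mathcal C_K$, and suppose that $F(a)=G(a)$ for all $a$. Then either $G=F$, or $F$ is exceptional and $G$ is its twin.*

*Proof.* Write $f_1=s\vee A$, $f_2=t\wedge B$, $g_1=p\vee A'$ and $g_2=q\wedge B'$. By hypothesis,

$$f_1+f_2=g_1+g_2. \tag{1}$$

We claim that

$$p\ne t\ \Longrightarrow\ f_1=g_1|_{t=0},\qquad\qquad s\ne q\ \Longrightarrow\ g_1=f_1|_{q=0}, \tag{2}$$

where the inequalities are between literals. By symmetry, it suffices to prove the first implication.

Take any $a$ at which $t$ is false, and obtain $a'$ from $a$ by making $p$ true. Since $p\ne t$, the literal $t$ stays false. Hence $0=f_2(a')\in G(a')$. As $g_1(a')=1$, we get $g_2(a')=0$. The function $g_2$ does not depend on the variable of $p$, so $g_2(a)=0=f_2(a)$. Now (1) gives $f_1(a)=g_1(a)$. Since $f_1$ does not depend on the variable of $t$, the claim follows.

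**Case 1: $p\ne t$ or $s\ne q$.** By symmetry, assume $p\ne t$. By (2), $f_1$ is a restriction of $g_1$, so it does not depend on the variable of $q$. It does depend on the variable of $s$, because $A$ is not constant. Thus $s\ne q$, and (2) gives $g_1=f_1|_{q=0}=f_1$. By (1), also $g_2=f_2$.

**Case 2: $p=t$ and $q=s$.** Equation (1) reads

$$(s\vee A)+(t\wedge B)=(t\vee A')+(s\wedge B').$$

Substituting $(s,t)=(0,0)$, $(1,1)$ and $(0,1)$ gives $A=A'$, $B=B'$ and $A+B=1$, respectively. So $F$ is exceptional and $G$ is its twin. ∎

The table in Proposition 1 shows that the second alternative occurs for every exceptional pair.

## 6 SAMPLE COMPLEXITY

It remains to ensure that every short pattern occurs in the samples. We use the sampling scheme of Section 2 and the covering argument of [2], [4].

**Theorem 3.** *Let $\alpha>0$. Consider a PBN whose pairs all lie in $\mathcal A_K$ with $K\ge1$, or all lie in $\mathcal C_K$ with $K\ge3$. Put $r=K+2$ in the first case and $r=3K$ in the second. Suppose that*

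$$m\ \ge\ 2^{r+1}(r+1+\alpha)\ln(2n)$$

*samples are drawn. With probability at least $1-n^{-\alpha}$, the following holds at all nodes simultaneously, where $F$ denotes the pair at the node.*

*(a) For $\mathcal A_K$, the samples identify $F$ under PIM.*

*(b) For $\mathcal C_K$, the pair $F$ is strongly consistent with the samples. Every other strongly consistent $G\in\mathcal C_K$ either is the twin of $F$ or satisfies $IN(G)\subsetneq IN(F)$.*

*(c) For $\mathcal C_K$, the samples identify $F$ under FIM, unless no sample set does.*

*Proof.* Specify a node, one of its two functions, and values for between $1$ and $r$ variables. The values can be listed as $r$ literals, with repetition allowed, so there are at most $(2n)^{r+1}$ specifications. One sample has the specified values and uses the specified function with probability at least $2^{-r-1}$. Hence the probability that some specification is met by no sample is at most

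$$(2n)^{r+1}\exp(-m2^{-r-1})\le n^{-\alpha}.$$

Assume from now on that every specification is met, and fix a node.

(a) The true pair is consistent. If $G\in\mathcal A_K$ differs from $F$, some $f\in F$ is not in $G$. Some sample uses $f$ and has the values given by Theorem 1, and $G$ is inconsistent with that sample.

(b) Since $|IN(F)|\le2K\le r$, the pair $F$ is strongly consistent. Let $G\in\mathcal C_K$ be any strongly consistent pair, with $g_1=p\vee A'$ and $g_2=q\wedge B'$. Then

$$G(a)=\bigcup\{F(a') : a'\text{ agrees with }a\text{ on }IN(G)\}. \tag{3}$$

The inclusion $\subseteq$ follows from strong consistency, because all samples come from $F$. For $\supseteq$, take such an $a'$ and any $f\in F$. Some sample uses $f$ and agrees with $a'$ on $IN(f)\cup IN(G)$, a set of at most $3K$ variables. Consistency of $G$ with this sample gives $f(a')\in G(a)$.

The right side of (3) does not depend on variables outside $IN(F)$. The same is therefore true of $h=g_1+g_2$, of $g_1=h|_{q=0}$, and of $g_2=h-g_1$. Thus $IN(G)\subseteq IN(F)$. If equality holds, (3) says that $G(a)=F(a)$ for all $a$, and Theorem 2 shows that $G$ is $F$ or its twin.

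(c) Let $G$ be as in the proof of (b), and suppose that some set $S'$ identifies $F$. By (3), $G$ is consistent with $S'$. Also by (3), each $b\in G(a)$ lies in $F(a')$ for some $a'$ agreeing with $a$ on $IN(G)$. The set $S'$ contains a sample with output $b$ that agrees with $a'$ on $IN(F)\supseteq IN(G)$. Hence $G$ is strongly consistent with $S'$, and so $G=F$. ∎

For both classes $r+1\le4K$, and $\ln(2n)\le2\log n$. Therefore

$$2^{r+1}(r+1+\alpha)\ln(2n)\ \le\ 2^{4K+1}(4K+\alpha)\log n.$$

Part (a) thus contains the whole PIM statement of [4, Theorem 3]. Part (c) gives the FIM statement for every network for which it can hold.

Part (b) also shows how to avoid the difficulty in Proposition 2: among the strongly consistent pairs, choose one with the most input variables. With the stated probability, this rule recovers every non-exceptional pair of the network exactly, and every exceptional pair up to its twin. The remaining ambiguity is unavoidable, since twins have the same sample distribution.

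## 7 CONCLUSION

We have derived logarithmic sample bounds for the two classes of [4], for fixed $K$ and uniform sampling, from two elementary facts. An admissible pair can be separated from any other AND/OR function of the same degree by fixing at most $K+2$ variables. A complementary canalyzing pair is determined by the sum of its functions, up to passing to its twin. The PIM theorem follows in full with a smaller bound. The FIM theorem is false as originally stated, but holds for every network that some sample set identifies.

Twins are indistinguishable because the two functions are selected with equal probability. Unequal probabilities, together with frequency information as in [6], offer a way to separate them. It would also be of interest to extend the restriction argument to three or more canalyzing functions per node.
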